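# Variational inequalities with operator solutions under weak operator compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a separable Banach space, $Y$ a Banach space, and $C\subset Y$ a fixed open convex cone not containing the origin. We prove that a $C$-quasimonotone variational inequality with operator solutions is solvable on every nonempty convex set which is compact in the weak operator topology, provided that its mapping is directionally differentiable, in the sense of Hadamard, on triangles. Strong operator compactness, interior points of the set and weak closedness of $Y\setminus C$ are not required. Under the same differentiability assumption we solve quasimonotone vector variational inequalities on weak\*-compact convex subsets of $L^\infty$ and of separable dual spaces, when the data are compatible with the weak\* topology. An example shows that such problems need not have any quasimonotone scalarization.

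**Key words:** variational inequalities, operator solutions, quasimonotonicity, weak operator topology, locally uniformly rotund norm

## 1. Introduction

Let $X$ be a real Banach space, $K\subset X^*$ a nonempty convex set and $T:K\to X$ a mapping. The scalar variational inequality on the dual space is:

$$\begin{cases}\text{Find } f_0\in K \text{ such that}\\ \langle f-f_0,T(f_0)\rangle\geqslant 0,\ \forall f\in K.\end{cases}\qquad (VI)$$

For a pseudomonotone and hemicontinuous $T$, weak\*-compactness of $K$ is enough for solvability. This is why Domokos and Kolumbán [6] proposed this formulation for nonreflexive spaces.

They also embedded it in a larger scheme. Let $Y$ be a second real Banach space, let $(X,Y)^*$ be the space of bounded linear operators from $X$ into $Y$, and write $\langle f,x\rangle=f(x)$. Throughout the paper $C\subset Y$ is a nonempty, open, convex cone with $0\notin C$. For a nonempty convex set $K\subset (X,Y)^*$ and a mapping $T:K\to X$, the problem is:

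$$\begin{cases}\text{Find } f_0\in K \text{ such that}\\ \langle f-f_0,T(f_0)\rangle\notin C,\ \forall f\in K.\end{cases}\qquad (OVI)$$

It contains $(VI)$, as well as the vector variational inequalities of [2, 17] with a fixed ordering cone. Set-valued versions were studied in [12].

DEFINITION 1.1. The mapping $T:K\to X$ is called $C$-quasimonotone if, for all $f,g\in K$,

$$\langle g-f,T(g)\rangle\in C\ \Rightarrow\ \langle g-f,T(f)\rangle\in\overline C .$$

It is called $C$-pseudomonotone if the same holds with $C$ in place of $\overline C$.

The following is a special case of Theorem 2.1 in [6].

THEOREM 1.1. [6] *If $K$ is convex and compact in the topology of pointwise convergence, and $T$ is $C$-pseudomonotone and hemicontinuous, then $(OVI)$ has a solution.*

REMARK 1.1. This theorem can be applied with either of the usual topologies on $Y$, and both choices are restrictive.

With the norm topology, every orbit $\{f(x):f\in K\}$ has to be norm-compact. With the weak topology, $C$ has to be weakly open, so $\overline C$ contains a subspace of finite codimension. For pointed cones this forces $\dim Y<\infty$, as was observed in [6] about the theorem of Yu and Yao [17].

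The natural counterpart of the scalar theorem would combine a *norm-open* cone with a set which is compact for pointwise *weak* convergence, that is, in the weak operator topology.

The KKM method does not give such a result. The Minty sets $\{f\in K:\langle g-f,T(g)\rangle\notin C\}$ are complements of convex sets, and in general they are not weakly closed. For vector variational inequalities this difficulty has been avoided by asking that the values of the mapping be completely continuous [3], or that some scalarization be pseudomonotone [11].

We prove an existence theorem without assumptions of this kind. The price is a stronger regularity along the two-dimensional sections of $K$: we need directional derivatives, where [6] needs only hemicontinuity. We do not assume that $T$ is continuous on $K$.

Section 2 contains the general result (Theorem 2.1). In Section 3 we apply it to all convex sets which are compact in the weak operator topology, when $X$ is separable (Theorem 3.1). We also apply it to vector variational inequalities on weakly compact sets, and on weak\*-compact subsets of $L^\infty$ and of separable dual spaces (Theorems 3.2 and 3.3). Section 4 shows that scalarization is impossible in general, and that the theorem fails for the moving cones of [6].

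The proof uses no fixed point theorem. If there is no solution, we construct a small convex set which meets the closed cone of improving directions of every point. A trajectory then leads to a point whose cone misses this set. The use of Zorn's lemma is in the spirit of Kirk [10]. The trajectory comes from a tangency condition of Nagumo type [13] and an ordering argument as in [1]. Trajectories were used in [7] to find zeros of relaxed dissipative set-valued mappings; see also [14]. The perturbation argument of Lemma 2.1 goes back to Ekeland and Lebourg [8] and Stegall [15].

## 2. Solvability of OVI

DEFINITION 2.1. The mapping $T:K\to X$ is called semidifferentiable on triangles if for all $f,g\in K$ there exists $T'(f,g)\in X$ such that, for every $h\in K$,

$$\frac{T\big(f+s(g-f)+s\theta(h-g)\big)-T(f)}{s}\longrightarrow T'(f,g)$$

in norm as $(s,\theta)\to(0,0)$ with $s>0$ and $\theta\geqslant0$.

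No uniformity in $f,g,h$ is required, and $T'(f,g)$ need not be linear or continuous in $g$. The condition holds if the restriction of $T$ to each triangle in $K$ is differentiable. It also holds if each such restriction is Lipschitz and has one-sided directional derivatives.

Recall that a norm is locally uniformly rotund (LUR) if the quantity

$$\Delta(p,p')=\tfrac12\|p\|^2+\tfrac12\|p'\|^2-\Big\|\frac{p+p'}2\Big\|^2\geqslant 0$$

has the property that $\Delta(p,p_n)\to0$ implies $\|p_n-p\|\to0$.

DEFINITION 2.2. A nonempty, bounded, convex set $K\subset(X,Y)^*$ is called admissible if there are a Banach space $E$ whose dual norm is LUR, a weak\*-compact convex set $L\subset E^*$, and an affine surjection $j:L\to K$ such that, for all $x\in X$ and $y\in Y$:

(A1) the mapping $p\mapsto\langle j(p),x\rangle$ is norm-to-norm continuous on $L$;

(A2) the set $\{p\in L:\langle j(p),x\rangle\in y+\overline C\}$ is weak\*-closed.

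Tests for admissibility are given in Section 3. We shall use the following known fact.

LEMMA 2.1. *Suppose that the dual norm of $E^*$ is LUR, and let $A\subset E^*$ be nonempty, bounded and norm-closed. Then there are $e\in E$ with $\|e\|\leqslant1$ and $a\in A$ such that every maximizing sequence of $p\mapsto\|p\|^2+p(e)$ on $A$ converges in norm to $a$.*

*Proof.* The norm of $E$ is Fréchet differentiable away from the origin. Hence every continuous convex function on $E$ is Fréchet differentiable on a dense set [5, 8]. Let $e$, with $\|e\|\leqslant1$, be such a point for

$$\sigma(e)=\sup_{p\in A}\big(\|p\|^2+p(e)\big),$$

and let $a\in E^*$ be the derivative. If $p\in A$ and $\|p\|^2+p(e)\geqslant\sigma(e)-\delta$, then for $\|e'\|=r$ we have

$$(p-a)(e')\leqslant\sigma(e+e')-\sigma(e)-a(e')+\delta\leqslant o(r)+\delta .$$

So $\|p-a\|\leqslant (o(r)+\delta)/r$. Letting first $\delta$ and then $r$ tend to $0$ gives the assertion. $\square$

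Lemmas 2.2–2.6 are steps of a proof by contradiction. In all of them we assume that $K$ is admissible, that $T$ is $C$-quasimonotone and semidifferentiable on triangles, and that *$(OVI)$ has no solution*.

We transfer the problem to $L$. For $p,z\in L$ we abbreviate $\langle j(p)-j(z),x\rangle$, $T(j(z))$ and $T'(j(z),j(p))$ by $\langle p-z,x\rangle$, $T(z)$ and $T'(z,p)$. After a rescaling, $L$ lies in the unit ball of $E^*$. Convergence in $L$ means norm convergence. Put

$$v_z(p)=\langle p-z,T(z)\rangle,\qquad P(z)=\{p\in L:v_z(p)\in\overline C\}.$$

The set $P(z)$ is convex, contains $z$, and is weak\*-compact by (A2). As $j(z)$ is not a solution, we can fix $q_z\in L$ with

$$v_z(q_z)\in C .$$

We repeatedly use the inclusion $\overline C+C\subset C$. Applied to segments ending at $q_z$, it shows that

$$\{p\in L:v_z(p)\in C\}\ \text{ is norm-dense in } P(z).\tag{2.1}$$

Let $\mathcal F$ be the family of functions $\Phi=\|\cdot\|^2+\psi$ on $L$, where $\psi:L\to\mathbb R$ is convex, weak\* lower semicontinuous and $1$-Lipschitz. Each $\Phi\in\mathcal F$ is weak\* lower semicontinuous, $3$-Lipschitz and strictly convex, and it satisfies

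$$\Phi\Big(\frac{p+p'}2\Big)\leqslant\tfrac12\Phi(p)+\tfrac12\Phi(p')-\Delta(p,p').\tag{2.2}$$

Thus $\Phi$ has a unique minimizer $\pi_\Phi(z)$ on $P(z)$. We denote the minimum value by $m_\Phi(z)$.

LEMMA 2.2. *Let $\Phi\in\mathcal F$, $z,u\in L$, $s_n\to0^+$ and $z_n=z+s_n(u-z)$. Suppose that $p_n\in P(z_n)$ and $\Phi(p_n)\leqslant m_\Phi(z)$. Then $p_n\to\pi_\Phi(z)$, and*

$$v_z(p_n)-s_nv_z(u)+s_n\langle\pi_\Phi(z)-z,T'(z,u)\rangle+o(s_n)\in\overline C .\tag{2.3}$$

*Proof.* We have

$$\overline C\ni\langle p_n-z_n,T(z_n)\rangle=v_z(p_n)-s_nv_z(u)+\langle p_n-z_n,T(z_n)-T(z)\rangle .\tag{2.4}$$

Since $K$ is bounded and $T(z_n)\to T(z)$, it follows that $v_z(p_n)=c_n+r_n$ with $c_n\in\overline C$ and $r_n\to0$. Choose $\lambda_n\to0^+$ with $r_n/\lambda_n\to0$, and let $p_n'=(1-\lambda_n)p_n+\lambda_nq_z$. For large $n$,

$$v_z(p_n')=(1-\lambda_n)c_n+\lambda_n\big(v_z(q_z)+o(1)\big)\in C ,$$

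so $p'_n\in P(z)$. The midpoint of $p_n'$ and $\pi_\Phi(z)$ also belongs to $P(z)$, and (2.2) gives

$$\Delta(\pi_\Phi(z),p_n')\leqslant\tfrac12\big(\Phi(p_n')-m_\Phi(z)\big)\leqslant3\lambda_n .$$

Hence $p_n'\to\pi_\Phi(z)$, and therefore $p_n\to\pi_\Phi(z)$.

Finally, $T(z_n)-T(z)=s_nT'(z,u)+o(s_n)$. Inserting this in (2.4), and using (A1) and the boundedness of $K$, we get (2.3). $\square$

The next lemma is the tangency condition. It says that $m_\Phi$ does not decrease to first order when $z$ moves towards $\pi_\Phi(z)$.

LEMMA 2.3. *For $\Phi\in\mathcal F$ and $z\in L$,*

$$\liminf_{s\to0^+}\frac{m_\Phi\big(z+s(\pi_\Phi(z)-z)\big)-m_\Phi(z)}{s}\geqslant0 .$$

*Proof.* Write $\pi=\pi_\Phi(z)$, $v=v_z$ and $w=\langle\pi-z,T'(z,\pi)\rangle$. If the assertion fails, there are $c>0$, $s_n\to0^+$ and $p_n\in P(z+s_n(\pi-z))$ such that

$$\Phi(p_n)\leqslant m_\Phi(z)-cs_n .$$

Apply Lemma 2.2 with $u=\pi$, and add $s_nv(\pi)\in\overline C$ to (2.3). This gives $c_n\in\overline C$ with

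$$v(p_n)+s_nw=c_n+o(s_n).$$

Let $\lambda=c/7$ and $p_n'=(1-\lambda s_n)p_n+\lambda s_nq_z$. For large $n$ we have

$$\Phi(p_n')\leqslant\Phi(p_n)+6\lambda s_n<m_\Phi(z)$$

and

$$v(p_n')+s_nw=(1-\lambda s_n)c_n+\lambda s_n\big(v(q_z)+o(1)\big)\in C .$$

We fix one such $n$ and put $t=s_n$, $p'=p_n'$. So

$$\Phi(p')<m_\Phi(z),\qquad v(p')+tw\in C .$$

The rest of the argument takes place in the triangle with vertices $z,\pi,p'$. For $\theta\in(0,1)$ let

$$p_\theta=\pi+\theta(p'-\pi),\qquad y_\theta=z+t\theta(p_\theta-z).$$

Definition 2.1, with $s=t\theta$, gives $T(y_\theta)=T(z)+t\theta\,T'(z,\pi)+o(\theta)$. Consequently

$$\langle p_\theta-z,T(y_\theta)\rangle=(1-\theta)v(\pi)+\theta\big(v(p')+tw+o(1)\big),$$

and this vector lies in $C$ for small $\theta$. Hence $\langle y_\theta-z,T(y_\theta)\rangle\in C$. By $C$-quasimonotonicity, $\langle y_\theta-z,T(z)\rangle\in\overline C$, which means that $p_\theta\in P(z)$. But $\Phi(p_\theta)<m_\Phi(z)$ by convexity, a contradiction. $\square$

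LEMMA 2.4. *If $v_z(p)\in C$, then there is $t\in(0,1)$ such that $u=z+t(p-z)$ belongs to $P(y)$ for all $y\in L$ sufficiently close to $z$.*

*Proof.* We have $T(z+t(p-z))\to T(z)$ as $t\to0^+$. So we can choose $t$ with $\langle u-z,T(u)\rangle\in C$. By (A1), $\langle u-y,T(u)\rangle\in C$ for $y$ close to $z$. The $C$-quasimonotonicity then gives $u\in P(y)$. $\square$

We do not claim that $m_\Phi$ is upper semicontinuous. The following one-sided property will be enough.

LEMMA 2.5. *Let $\Phi\in\mathcal F$, and suppose that $z=z_n+s_n(r_n-z_n)$, where $z_n,r_n\in L$, $s_n\in[0,1]$ and $s_n\to0$. Then $\limsup m_\Phi(z_n)\leqslant m_\Phi(z)$.*

*Proof.* Take $p\in L$ with $v_z(p)\in C$, and let $t$ and $u$ be given by Lemma 2.4. Since $z_n\to z$, we have $u\in P(z_n)$ for large $n$. The vector

$$u-z_n=t(p-z_n)+(1-t)s_n(r_n-z_n)$$

is a positive multiple of $p_n-z_n$, where

$$p_n=\frac{tp+(1-t)s_nr_n}{t+(1-t)s_n}\in L .$$

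Thus $p_n\in P(z_n)$ and $p_n\to p$. It follows that $\limsup m_\Phi(z_n)\leqslant\Phi(p)$, and we conclude by (2.1). $\square$

LEMMA 2.6. *Let $\Phi\in\mathcal F$, and suppose that $G=\{z\in L:m_\Phi(z)>0\}$ is nonempty. Let $S\subset L$ be a norm-closed convex set containing $\pi_\Phi(G)$. Then $\inf_{z\in G}\operatorname{dist}(z,S)=0$.*

*Proof.* Fix $z_0\in G$ and $\tau>0$, and choose $\varepsilon>0$ with $\varepsilon\tau<m_\Phi(z_0)$. On $L\times[0,\tau]$ we write $(z,t)\preceq(z',t')$ if

$$t\leqslant t',\qquad z'\in e^{t-t'}z+(1-e^{t-t'})S,\qquad m_\Phi(z)+\varepsilon t\leqslant m_\Phi(z')+\varepsilon t' .$$

This relation implies $\|z'-z\|\leqslant2(t'-t)$. It is transitive because $S$ is convex, so it is a partial order.

We show that every nonempty chain has an upper bound. A chain without a greatest element has a cofinal sequence $(z_n,t_n)$, with $t_n$ strictly increasing to some $t$. The sequence $(z_n)$ is Cauchy, so it converges to some $z\in L$. Since $S$ is closed,

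$$z\in e^{t_n-t}z_n+(1-e^{t_n-t})S\quad\text{for every } n .$$

By Lemma 2.5, $m_\Phi(z)+\varepsilon t$ is at least the limit of the nondecreasing sequence $m_\Phi(z_n)+\varepsilon t_n$. Hence $(z,t)$ is an upper bound.

By Zorn's lemma there is a maximal element $(z,t)\succeq(z_0,0)$. It satisfies $m_\Phi(z)\geqslant m_\Phi(z_0)-\varepsilon\tau>0$. So $z\in G$ and $\pi_\Phi(z)\in S$.

Suppose that $t<\tau$. By Lemma 2.3, for small $\delta>0$ the pair

$$\big(e^{-\delta}z+(1-e^{-\delta})\pi_\Phi(z),\ t+\delta\big)$$

is strictly greater than $(z,t)$, which is impossible. Therefore $t=\tau$ and $\operatorname{dist}(z,S)\leqslant2e^{-\tau}$. As $\tau$ was arbitrary, the lemma is proved. $\square$

We come to the main result.

THEOREM 2.1. *Let $X,Y$ be real Banach spaces, let $C\subset Y$ be a nonempty open convex cone with $0\notin C$, and let $K\subset(X,Y)^*$ be admissible. If $T:K\to X$ is $C$-quasimonotone and semidifferentiable on triangles, then $(OVI)$ has a solution.*

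*Proof.* Suppose that there is no solution, so that the preceding lemmas apply.

*Step 1: a maximal function.* Let

$$\mathcal F_0=\{\Phi\in\mathcal F: m_\Phi(z)\leqslant0\ \text{for all } z\in L\},$$

ordered pointwise. This family contains $\|\cdot\|^2-1$. Its members are $3$-Lipschitz and take a nonpositive value, so they are bounded above by $6$. Hence the supremum of a chain $(\Phi_i)$ in $\mathcal F_0$ belongs to $\mathcal F$.

For every $z$, the sets $P(z)\cap\{\Phi_i\leqslant0\}$ are nonempty, weak\*-compact and nested. So the supremum belongs to $\mathcal F_0$. By Zorn's lemma, $\mathcal F_0$ has a maximal element $\Phi$. The set

$$A=\{p\in L:\Phi(p)\leqslant0\}$$

contains $\pi_\Phi(z)$ for every $z\in L$.

Let $e$ and $a$ be given by Lemma 2.1 for this set, and define

$$\Psi(p)=\|p\|^2+p(e)-\|a\|^2-a(e).$$

Since $\Psi\leqslant0$ on $A$, the function $\max\{\Phi,\Psi\}$ belongs to $\mathcal F_0$. Maximality gives $\Psi\leqslant\Phi$. In particular $\Phi(a)=0$.

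*Step 2: there are points $z_n\to a$ with $m_\Phi(z_n)>-1/n$.* Let

$$\Phi_n=\max\{\Phi,\Psi+1/n\}\in\mathcal F .$$

Then $\Phi\leqslant\Phi_n\leqslant\Phi+1/n$ and $\Phi_n(a)>\Phi(a)$. By maximality $\Phi_n\notin\mathcal F_0$. In other words, the set $G_n=\{z\in L:m_{\Phi_n}(z)>0\}$ is nonempty.

Choose $y_n\in G_n$ arbitrarily, and put $a_n=\pi_\Phi(y_n)$ and $b_n=\pi_{\Phi_n}(y_n)$. We have $\Phi(a_n)\leqslant0<\Phi_n(a_n)$. So $a_n\in A$ and $\Psi(a_n)>-1/n$, and Lemma 2.1 gives $a_n\to a$.

Moreover, $\Phi_n(b_n)\leqslant\Phi_n(a_n)\leqslant1/n$. The midpoint of $a_n$ and $b_n$ lies in $P(y_n)$, so $\Phi_n$ is positive there. By (2.2), $\Delta(a_n,b_n)<1/n$. Hence $\Delta(a,b_n)\to0$, and $b_n\to a$.

Since the points $y_n$ were arbitrary, we have shown that

$$\rho_n=\sup_{y\in G_n}\|\pi_{\Phi_n}(y)-a\|\to0 .$$

Apply Lemma 2.6 to $\Phi_n$ and $S=\{p\in L:\|p-a\|\leqslant\rho_n\}$. We obtain $z_n\in G_n$ with $\|z_n-a\|\leqslant\rho_n+1/n$. These points satisfy $m_\Phi(z_n)\geqslant m_{\Phi_n}(z_n)-1/n>-1/n$.

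*Step 3: the point $a$ solves the problem restricted to $A$.* We claim that

$$v_a(p)\notin C\quad\text{for all } p\in A .\tag{2.5}$$

Suppose that $p\in A$ and $v_a(p)\in C$. Then $p\neq a$. By Lemma 2.4, some point $u$ of the open segment $(a,p)$ belongs to $P(z_n)$ for all large $n$. Strict convexity gives $\Phi(u)<0$. This contradicts $m_\Phi(z_n)>-1/n$ for large $n$, so (2.5) holds.

By (2.1) and (2.5), $\Phi\geqslant0$ on $P(a)$. Therefore $m_\Phi(a)=0$ and $\pi_\Phi(a)=a$.

*Step 4: the contradiction.* Let $s_n=1/n$ and

$$p_n=\pi_\Phi\big(a+s_n(q_a-a)\big)\in A .$$

Since $\Phi(p_n)\leqslant0=m_\Phi(a)$, Lemma 2.2 applies with $z=a$ and $u=q_a$. The derivative term in (2.3) vanishes because $\pi_\Phi(a)=a$. Thus, for large $n$,

$$v_a(p_n)\in\overline C+s_n\big(v_a(q_a)+o(1)\big)\subset C .$$

This contradicts (2.5). $\square$

COROLLARY 2.1. *Let $K\subset(X,Y)^*$ be convex, and suppose that $K_r=\{f\in K:\|f\|\leqslant r\}$ is admissible for all large $r$. Let $T:K\to X$ be $C$-quasimonotone and semidifferentiable on triangles. Suppose that $T$ is coercive, in the sense that there are $g_0\in K$ and $r_0>0$ with*

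$$\langle g_0-f,T(f)\rangle\in C\quad\text{whenever } f\in K,\ \|f\|>r_0 .$$

*Then $(OVI)$ has a solution.*

*Proof.* Take a large $r>\max\{r_0,\|g_0\|\}$, and let $f_0$ solve the problem on $K_r$. By coercivity, $\|f_0\|\leqslant r_0$. Given $f\in K$, the point $f_0+t(f-f_0)$ lies in $K_r$ for small $t>0$. As $C$ is a cone, $\langle f-f_0,T(f_0)\rangle\notin C$. $\square$

## 3. Admissible sets and vector variational inequalities

We recall three results from Banach space theory.

- Every weakly compact subset of a Banach space is contained in the image of the unit ball of a reflexive space under a bounded linear operator [4].
- Every reflexive space has an equivalent LUR norm [16].
- Every separable dual space has an equivalent dual norm which is LUR [5, Chapter II].

LEMMA 3.1. *Let $M$ be a nonempty, weakly compact, convex subset of a Banach space $Z$. Let $k:M\to(X,Y)^*$ be a bounded affine mapping such that $z\mapsto\langle k(z),x\rangle$ is norm-to-norm continuous for each $x\in X$. Then $k(M)$ is admissible.*

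*Proof.* Take a reflexive space $R$, with closed unit ball $B_R$, and a bounded linear operator $i:R\to Z$ such that $M\subset i(B_R)$. The set $L=B_R\cap i^{-1}(M)$ is weakly compact and convex. Renorm $R$ with a LUR norm, and put $E=R^*$ and $j=k\circ i$.

Condition (A1) is clear. The sets in (A2) are norm-closed and convex, so they are weakly closed. $\square$

THEOREM 3.1. *Let $X$ be a separable Banach space and $Y$ a Banach space. Let $K\subset(X,Y)^*$ be nonempty, convex and compact in the weak operator topology. If $T:K\to X$ is $C$-quasimonotone and semidifferentiable on triangles, then $(OVI)$ has a solution.*

*Proof.* The set $K$ is bounded by the uniform boundedness principle. Let $(x_n)$ be dense in the unit ball of $X$, and define

$$J:(X,Y)^*\to\ell^2(Y),\qquad J(f)=\big(2^{-n}f(x_n)\big)_{n\geqslant1}.$$

This operator is linear and injective. On bounded sets it is continuous from the weak operator topology to the weak topology. So $M=J(K)$ is weakly compact and convex.

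If $f_i,f\in K$ and $J(f_i)\to J(f)$ in norm, then $f_i(x_n)\to f(x_n)$ for all $n$. As $K$ is bounded, $f_i(x)\to f(x)$ for all $x\in X$. Lemma 3.1, with $k=J^{-1}$, shows that $K$ is admissible. Now apply Theorem 2.1. $\square$

REMARK 3.1. Suppose in addition that $Y$ is reflexive. Then a bounded convex set which is closed under pointwise convergence is compact in the weak operator topology. Theorem 3.1 therefore covers all nonempty sets of this kind. Corollary 2.1 covers the unbounded closed convex sets when $T$ is coercive.

Let now $Z,W$ be real Banach spaces, and let $C_1\neq W$ be a closed convex cone in $W$ with nonempty interior. For a nonempty convex set $K\subset Z$ and a mapping $T_1:K\to(Z,W)^*$, consider the problem:

$$\begin{cases}\text{Find } z_0\in K \text{ such that}\\ \langle T_1(z_0),z-z_0\rangle\notin-\operatorname{int}C_1,\ \forall z\in K.\end{cases}\qquad (VVI)$$

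DEFINITION 3.1. The mapping $T_1$ is called weakly $C_1$-quasimonotone if, for all $z,u\in K$,

$$\langle T_1(z),u-z\rangle\notin-C_1\ \Rightarrow\ \langle T_1(u),u-z\rangle\notin-\operatorname{int}C_1 .$$

Every mapping which is weakly $C_1$-pseudomonotone in the sense of [17] has this property.

THEOREM 3.2. *Let $T_1$ be weakly $C_1$-quasimonotone and semidifferentiable on triangles with respect to the operator norm. Then $(VVI)$ has a solution in each of the following cases.*

(a) *$K$ is weakly compact.*

(b) *$Z=L^\infty(\mu)$ for a finite measure $\mu$, the set $K$ is weak\*-compact, and each operator $T_1(z)$ is weak\*-to-weak continuous.*

(c) *$Z$ is a dual space with an equivalent dual LUR norm, for instance a separable dual space, and $K$ is weak\*-compact. Moreover, $W$ is a dual space, $C_1$ is weak\*-closed, and each operator $T_1(z)$ is weak\*-to-weak\* continuous.*

*Proof.* We use the embedding of [6]. In case (a) let $X=(Z,W)^*$. In cases (b) and (c) let $X$ be the closed subspace of $(Z,W)^*$ formed by the operators with the indicated continuity. Put $Y=W$ and $C=-\operatorname{int}C_1$, so that $\overline C=-C_1$.

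Define $k:Z\to(X,Y)^*$ by $\langle k(z),l\rangle=l(z)$. This operator is bounded and linear. It is injective, because the rank-one operators in $X$ separate the points of $Z$. The mapping $T(k(z))=T_1(z)$ is $C$-quasimonotone and semidifferentiable on triangles, and $(OVI)$ on $k(K)$ is exactly $(VVI)$. By Theorem 2.1, it remains to check that $k(K)$ is admissible.

In case (a) this is Lemma 3.1.

In case (c) we renorm $Z$ and take $L=K$, $j=k$. Condition (A1) is clear. Condition (A2) follows from the weak\*-closedness of $C_1$ and the choice of $X$.

In case (b) we regard $K$ as a weakly compact subset of $L^2(\mu)$. Let $l\in X$. The operator $w^*\mapsto w^*\circ l$ maps $W^*$ into $L^1(\mu)$ and is weak\*-to-weak continuous. So the set

$$H=\{w^*\circ l:\|w^*\|\leqslant1\}$$

is weakly compact in $L^1(\mu)$. By the Dunford–Pettis theorem it is uniformly integrable. If $z_n,z\in K$ and $z_n\to z$ in $L^2(\mu)$, then $z_n-z$ is uniformly bounded and tends to $0$ in measure. Hence

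$$\|l(z_n-z)\|=\sup_{h\in H}\int h\,(z_n-z)\,d\mu\to0 ,$$

and Lemma 3.1 applies. $\square$

Case (b) is the vector counterpart of the setting $L^\infty\to L^1$ of [6]. Case (c) allows, for instance, $Z=\ell^1$ or the trace class of a separable Hilbert space, with $W=L^\infty(0,1)$ in its natural order.

In two of the three cases, differentiability can be replaced by a Lipschitz condition.

THEOREM 3.3. *In cases* (a) *and* (c) *of Theorem 3.2, the problem $(VVI)$ also has a solution if $T_1$ is weakly $C_1$-quasimonotone and locally Lipschitz from $K$ into $(Z,W)^*$.*

*Proof.* In these cases $j$ is the restriction of a bounded linear operator, so $T$ is locally Lipschitz on $L$. The convergence assertion of Lemma 2.2, and Lemma 2.4, use only continuity along segments. Derivatives enter only in Lemma 2.3 and in Step 4 of the proof of Theorem 2.1. We replace these two arguments.

In Lemma 2.3 keep the definitions of $\pi$, $p_n$ and $p_n'$. Then $p_n,p_n'\to\pi$ and $\Phi(p_n')<m_\Phi(z)$. Put

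$$z_n=z+s_n(\pi-z),\qquad y_n=z+s_n(p_n'-z).$$

We have $\|y_n-z_n\|=o(s_n)$, so the Lipschitz condition gives

$$\langle p_n'-y_n,T(y_n)\rangle=(1-\lambda s_n)\langle p_n-z_n,T(z_n)\rangle+\lambda s_n\big(v_z(q_z)+o(1)\big).$$

The right-hand side lies in $C$ for large $n$. Since $y_n-z$ is a positive multiple of $p_n'-y_n$, quasimonotonicity yields $p_n'\in P(z)$. This contradicts $\Phi(p_n')<m_\Phi(z)$.

In Step 4 put $z_n=a+s_n(q_a-a)$. We have $p_n\to a$ and $T(z_n)-T(a)=O(s_n)$. Thus the last term of (2.4) is $o(s_n)$, and we again obtain $v_a(p_n)\in C$ for large $n$. $\square$

## 4. Scalarization and moving cones

Suppose that one can choose nonzero functionals $\xi(z)\in W^*$, nonnegative on $C_1$, such that $S(z)=\xi(z)\circ T_1(z)$ is quasimonotone, that is,

$$\langle S(z),u-z\rangle>0\ \Rightarrow\ \langle S(u),u-z\rangle\geqslant0 .$$

Then one can try to solve $(VVI)$ by applying a scalar theorem to $S$. We show that such a choice need not exist, even for a smooth pseudomonotone mapping and with $\xi$ depending on $z$ in an arbitrary way.

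EXAMPLE 4.1. Let $Z=W=\mathbb R^5$ and $C_1=\mathbb R^5_+$. Let $K$ be a five-dimensional simplex, and divide its six vertices into two triples.

There are $18$ pairs $(e_i,\ell_i)$ in which $e_i$ is a vertex and $\ell_i$ is an edge joining two vertices of the other triple. Choose distinct points $c_i$ in the relative interiors of the edges $\ell_i$. The open segments $(e_i,c_i)$ lie in the relative interiors of distinct two-dimensional faces. So two of the closed segments can meet only at a common vertex.

We can therefore choose linear isomorphisms $R_i$ such that the open cones $D_i=R_i^{-1}(\operatorname{int}C_1)$ contain $c_i-e_i$ and are so narrow that the sets

$$U_i=K\cap(e_i+D_i)$$

are pairwise disjoint. Let $\chi_i$ be a $C^\infty$ function which is positive on $e_i+D_i$ and zero elsewhere. Define

$$T_1(z)=\sum_{i=1}^{18}\chi_i(z)R_i .$$

Suppose that $\langle T_1(u),z-u\rangle\in\operatorname{int}C_1$. Then $u\in U_i$ and $z-u\in D_i$ for some $i$. Hence $z\in U_i$ and $\langle T_1(z),z-u\rangle\in\operatorname{int}C_1$. Thus $T_1$ is weakly $C_1$-pseudomonotone.

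Let $\xi$ be any choice of nonzero nonnegative functionals, and let $S$ be the corresponding scalarization. Take $\alpha>0$ such that each $D_i$ contains the closed ball of radius $\alpha$ about $c_i-e_i$. Pick $z_i\in(e_i,c_i)$ with $\|z_i-e_i\|<\alpha/2$. The functional $S(z_i)$ is positive on $D_i$, so

$$\langle S(z_i),c_i-e_i\rangle\geqslant\alpha\|S(z_i)\|>0 .$$

The same inequality holds with $c_i$ replaced by one of the endpoints $e'$ of $\ell_i$. It follows that

$$\langle S(z_i),z_k-z_i\rangle>0\quad\text{whenever } e_k=e' .$$

Draw an arrow from $e_i$ to $e'$. Each vertex sends an arrow to an endpoint of each of the three opposite edges, and hence to at least two vertices. This gives at least $12$ distinct arrows on $9$ pairs of vertices, so two of them are opposite. For the corresponding indices $i,k$,

$$\langle S(z_i),z_k-z_i\rangle>0\quad\text{and}\quad\langle S(z_k),z_k-z_i\rangle<0 .$$

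So $S$ is not quasimonotone.

In [6] the cone may depend on $f$, and pseudomonotonicity is defined with the same cone $C(f)$ on both sides of the implication. Theorem 3.1 does not extend to this notion under the assumption that $Y\setminus C(\cdot)$ has a norm-closed graph.

EXAMPLE 4.2. Let $X=\mathbb R$ and $Y=\ell^2$, so that $(X,Y)^*=\ell^2$. Let $K$ be the closed unit ball and $T\equiv1$. Take a continuous mapping $F:K\to K$ without fixed points [9], and put

$$C(f)=\{y\in\ell^2:(y\mid F(f)-f)>0\}.$$

The graph of $C(\cdot)$ is open in the norm topology, and the constant mapping $T$ is $C$-pseudomonotone in the sense of [6]. However, $\langle F(f)-f,T(f)\rangle\in C(f)$ for every $f\in K$, so there is no solution.

REMARK 4.1. Two questions are not settled here. We do not know whether hemicontinuity can replace semidifferentiability in Theorem 2.1 when $T$ is $C$-pseudomonotone. Nor do we know whether case (c) of Theorem 3.2 remains true in every dual Banach space.
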